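\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{la}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\eps}{\varepsilon}

\title[A Trade-off for Vamos Share Sizes]{An $\varepsilon\log(1/\varepsilon)$ Trade-off for the Share Sizes of an Access Structure Induced by the Vamos Matroid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Vamos matroid induces two access structures, $V_1$ and $V_6$. Metcalf-Burton's bound of $17/19$ on the information rate of $V_6$ comes from a trade-off between the share of the participant paired with the dealer and the other six shares. Here we find how far this trade-off can be improved when the first share is nearly ideal. Measure shares by their entropy, in units of the entropy of the secret. If the first share has size at most $1+\eps$, then the optimal size of the largest other share in a perfect scheme is $2-\Theta(\eps\log(1/\eps))$ as $\eps\to0$, while linear schemes need at least $2-2\eps$. Hence the region of share sizes of $V_6$ is not semialgebraic, and no finite list of information inequalities describes it.
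\end{abstract}

\maketitle

\section{Introduction}

In a secret sharing scheme a {\it dealer} hands out {\it shares} of a secret to a set $P$ of participants. The {\it qualified} subsets of $P$, which make up the {\it access structure}, must be able to compute the secret, and the other subsets must learn nothing about it. By the {\it size} of a share we mean its entropy divided by that of the secret. The {\it information rate} of a scheme is the reciprocal of its largest share size.

The Vamos matroid induces two access structures on seven participants, $V_1$ and $V_6$. Mart\'i-Farr\'e and Padr\'o \cite{MFP} gave schemes of rate $3/4$ for both. Beimel, Livne, and Padr\'o \cite{BLP} bounded the rates away from 1 with the Zhang-Yeung inequality \cite{ZY}, and Metcalf-Burton \cite{MB} used inequalities from \cite{DFZ} to reach $19/21$ for $V_1$ and $17/19$ for $V_6$. Further inequalities, combined with linear programming, have since given further improvements \cite{PVY,FKMP,GR}. For linear schemes $3/4$ is optimal \cite{FKMP}. One may ask how far bounds of this kind can be improved, and whether finitely many inequalities will ever give all of them.

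The argument of \cite{MB} for $V_6$ puts most of its weight on the participant $t$ who is paired with the dealer. Let $f(\eps)$ be the optimal size of the largest other share when the share of $t$ has size at most $1+\eps$. The proofs of lemma 6 and theorem 9 in \cite{MB} show that
\begin{equation}\label{old}
f(\eps)\geq \frac43-\frac{11}{6}\,\eps ,
\end{equation}
and $17/19$ is obtained by making the two sizes equal. Here we prove that, for all sufficiently small $\eps>0$,
\begin{equation}\label{main}
2-16\,\eps\log_2\frac1\eps\;\leq\; f(\eps)\;\leq\; 2-\frac1{12}\,\eps\log_2\frac1\eps .
\end{equation}
The lower bound holds for all perfect schemes, and the upper bound comes from an explicit perfect scheme. It follows that no finite list of linear or polynomial information inequalities gives all the valid bounds on the share sizes of $V_6$. To our knowledge even the value $f(0)=2$ is new. We do not determine the information rate of $V_6$ itself.

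The closest earlier results concern entropy vectors in general. Mat\'u\v{s} \cite{Matus} showed that the closed cone they span is not polyhedral, and Kaced and Romashchenko \cite{KR} related this to conditional inequalities that hold with no linear error term. That cone is now known not to be semialgebraic; see \cite{RS} and the work cited there. These facts do not decide the question for a given access structure, whose share sizes reflect only one projection of one section of the cone.

Our lower bound iterates the copy construction of \cite{ZY}, as in \cite{Matus}. The idea of gaining a constant factor at each step is that of the exponential family of Dougherty, Freiling, and Zeger \cite[Theorem 10]{DFZ2}, and of the $\eps\log(1/\eps)$ estimates for the Ingleton inequality due to Matveev and Romashchenko \cite{MR} and Csirmaz \cite{Csirmaz}. In the notation introduced below, those estimates assume that $I(A;B|C)$ and $I(B;D|C)$ are small. We have no such assumption, and use the individual members of the Vamos pairs instead.

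\section{Secret Sharing Schemes and Normalized Entropy}

Random variables are discrete with finite entropy, and logarithms have base 2. We identify participants with their shares and write unions by juxtaposition. A {\it (perfect) secret sharing scheme} consists of a secret $S$ with $H(S)>0$ and a share for each participant, such that every qualified set determines $S$ and every unqualified set is independent of $S$.

We write $h$ for entropy divided by $H(S)$, and normalize mutual information in the same way:
$$I(X;Y|Z)=h(X|Z)-h(X|YZ).$$
We will use nonnegativity and the chain rule freely. They imply
\begin{equation}\label{triangle}
I(X;Y|Z)\leq I(U;Y|Z)+I(X;Y|UZ).
\end{equation}
Let $Q=P\cup\{S\}$. For any further random variable $W$ they also imply
\begin{equation}\label{mono}
I(W;Z|Y)\leq I(W;Q|X)\qquad\text{if } X\subseteq Y\subseteq Q \text{ and } Z\subseteq Q .
\end{equation}

The {\it region of share sizes} of an access structure is the closure of the set of vectors $(y_p)_{p\in P}$ for which some scheme has $h(p)\leq y_p$ for all $p$.

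\section{The Vamos Matroid}

The Vamos matroid has rank 4, and its eight elements form four pairs
$$A=\{a_1,a_2\},\quad B=\{b_1,b_2\},\quad C=\{t,S\},\quad D=\{d_1,d_2\}.$$
Its dependent sets with at most four elements are $AB$, $AC$, $BC$, $BD$, and $CD$. In $V_6$ the element $S$ is the dealer, and a set of participants is qualified when it spans $S$.

Call a set of four participants {\it mixed} if it meets each of $A$, $B$, and $D$. There are 20 mixed sets. The minimal qualified sets of $V_6$ are $tA$, $tB$, $tD$, $AD$, and the mixed sets. The maximal unqualified sets are
\begin{itemize}
\item the three-element subsets of $AD$,
\item $AB$ and $BD$,
\item the sets $\{a,b,d\}$ with $a\in A$, $b\in B$, $d\in D$, and
\item the sets $\{t,p,q\}$ with $p,q$ in different pairs among $A,B,D$.
\end{itemize}

Let $\mathcal R$ be the region of share sizes of $V_6$, with the coordinate of $t$ listed first. For $\eps\geq0$ we define
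$$f(\eps)=\min\{y:(1+\eps,y,y,y,y,y,y)\in\mathcal R\}.$$
In this section and the next we fix a scheme for $V_6$ and numbers $\eps\geq 0$ and $y$ with
\begin{equation}\label{sizes}
h(t)\leq1+\eps,\qquad h(p)\leq y\quad\text{for all } p\in AD .
\end{equation}
A random variable $W$, jointly distributed with $Q$, is a {\it decoder} if $W$ and $t$ determine $S$. This depends only on the distribution of $(W,C)$. The pairs $A$, $B$, and $D$ are decoders.

\begin{la}\label{close}
Every decoder $W$ has $I(W;C)\geq1$. For $X\in\{A,D\}$ we have $I(X;C|B)\leq\eps$ and $I(B;C|X)\leq\eps$.
\end{la}
\begin{proof}
Since $t$ is unqualified, $h(C)=1+h(t)$. A decoder has $h(C|W)=h(t|W)\leq h(t)$, which gives the first claim. Since $XB$ is unqualified, $h(C|XB)\geq1$, so $I(XB;C)\leq1+\eps$. Subtract $I(B;C)\geq1$ or $I(X;C)\geq1$.
\end{proof}

\begin{la}\label{three}
$I(A;D)+I(A;D|a_1d_1)+I(A;D|a_1d_2)\leq 3(y-1)$.
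\end{la}
\begin{proof}
Let $p\in AD$ and $X=AD\setminus\{p\}$. Since $AD$ is minimal qualified, $h(p|X)\geq I(p;S|X)=1$, so $I(p;X)\leq y-1$. Taking $p=d_1,d_2,a_2$ in turn and using the chain rule, we get
\begin{align*}
I(a_1;d_1)+I(A;D|a_1d_2)&\leq y-1\\
I(a_1;d_2|d_1)+I(A;D|a_1d_1)&\leq y-1\\
I(a_2;D|a_1)&\leq y-1 .
\end{align*}
The first terms of the three lines add up to $I(A;D)$.
\end{proof}

\begin{la}\label{contract}
Every decoder $W$ satisfies
$$I(W;Q|A)+I(W;Q|D)\geq 2-y+\frac{I(W;Q)-1}{3}.$$
\end{la}
\begin{proof}
Call the left side $\theta$. For any $E\subseteq AD$, by \eqref{triangle} and \eqref{mono},
\begin{align*}
I(W;Q|E)&=I(W;D|E)+I(W;Q|DE)\\
&\leq I(A;D|E)+I(W;D|AE)+I(W;Q|DE)\\
&\leq I(A;D|E)+\theta .
\end{align*}
If $E$ is $a_1d_1$ or $a_1d_2$ then $Et$ is unqualified, so $I(W;Q|E)\geq I(W;S|Et)=1$. Add the inequalities for these two sets and for $E=\emptyset$. By lemma \ref{three} we obtain $I(W;Q)+2\leq 3(y-1)+3\theta$, as required.
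\end{proof}

In a linear scheme, let $W$ consist of the linear forms that can be computed from $B$ and also from $C$. This is a decoder: $S$ is the sum of a form known to $t$ and a form known to $B$, and the latter is then known to $C$. For $X\in\{A,D\}$ we have $I(W;Q|X)=h(W|X)\leq I(B;C|X)\leq\eps$. Thus lemmas \ref{close} and \ref{contract} give
\begin{equation}\label{linear}
y\geq2-2\eps\qquad\text{for linear schemes,}
\end{equation}
a weighted form of the bound $3/4$ of \cite{FKMP}. In general no such $W$ is available. We approximate it by moving a decoder from pair to pair, using the copy construction.

\begin{la}\label{move}
Let $\{X,Y\}$ be $\{A,B\}$ or $\{B,D\}$, and let $W$ be a decoder with $I(W;Q|X)\leq\eta$. Then there is a decoder $W'$ with
\begin{enumerate}[(i)]
\item $I(W';Q|Y)\leq\eta+\eps$,
\item $I(W';Q)\leq I(W;Q)$, and
\item $I(W';Q)\leq I(W;Q)-I(W;Q|Y)+\eta+\eps$.
\end{enumerate}
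\end{la}
\begin{proof}
Given $Q$, draw $W'$ from the conditional distribution of $W$ given $YC$. Then $(W',Y,C)$ is distributed as $(W,Y,C)$, so $W'$ is a decoder, and $I(W';Q|YC)=0$. By \eqref{triangle}, \eqref{mono}, and lemma \ref{close},
$$I(W';Q|Y)=I(W;C|Y)\leq I(X;C|Y)+I(W;C|XY)\leq\eps+\eta .$$
The other two claims follow from
$$I(W';Q)=I(W;YC)=I(W;Q)-I(W;Q|Y)+I(W;C|Y).$$
\end{proof}

\section{New Bounds for the Shares}

\begin{thm}\label{lower}
If a scheme for $V_6$ satisfies \eqref{sizes}, then for every integer $N\geq1$
$$y\geq 2-4N\eps-\frac{1}{(6/5)^N-1}.$$
\end{thm}
\begin{proof}
Put $g=2-y$. We may assume $g\geq0$. We construct decoders $W_0,\dots,W_N$ and pairs $X_j\in\{A,D\}$ with $I(W_j;Q|X_j)\leq2j\eps$. Write $u_j=I(W_j;Q)-1$, which is nonnegative by lemma \ref{close}. Begin with $W_0=X_0=A$, so that $u_0=h(A)-1\leq3$.

Given $W_{j-1}$, apply lemma \ref{move} with $(X,Y)=(X_{j-1},B)$. This gives a decoder $W'$ with
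$$I(W';Q|B)\leq(2j-1)\eps,\qquad u':=I(W';Q)-1\leq u_{j-1}.$$
By lemma \ref{contract} we can choose $X_j\in\{A,D\}$ with $I(W';Q|X_j)\geq g/2+u'/6$. Apply lemma \ref{move} to $W'$ with $(X,Y)=(B,X_j)$, and call the result $W_j$. Then $I(W_j;Q|X_j)\leq 2j\eps$, and
$$u_j\leq u'-\Bigl(\frac g2+\frac{u'}6\Bigr)+2j\eps\leq\frac56\,u_{j-1}+2N\eps-\frac g2 .$$
With $r=(5/6)^N$, iterating this inequality yields
$$0\leq u_N\leq 3r+6(1-r)\Bigl(2N\eps-\frac g2\Bigr).$$
Hence $g\leq4N\eps+r/(1-r)$.
\end{proof}

In particular $f(0)\geq2$. The method of \cite{BLP,MB} combines the Shannon inequalities with information inequalities in the four variables $A,B,C,D$. It cannot prove more than $f(0)\geq3/2$, whichever four-variable inequalities are used. To see this, add $\min\{1,|X\cap AD|/2\}$ to the Vamos rank of each set $X$. The result is monotone and submodular, satisfies the equations for a perfect scheme, and has value 1 on $t$ and at most $3/2$ on each other participant. On unions of $A,B,C,D$ it is 1 plus the rank function of generic subspaces of dimensions $2,1,1,2$ in a space of dimension 4. So on those unions it is a multiple of an entropy function.

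\section{A Scheme With a Matching Saving}

We share a long secret $S_0$ of $n$ bits together with a short secret $x$ of $k$ bits. Each member of $AD$ will pay $2n$ bits for $S_0$, but only about $k$ bits for $x$. Sharing $x$ so cheaply requires very long random keys, which we take at no cost from the shares of $S_0$.

Fix integers $k\geq6$ and $n\geq5k2^k$ with $5\mid n$. Put $m=\lceil2\log k\rceil$ and $G=\{0,1\}^k$. The secret $S=(S_0,x)$ is uniform on $\{0,1\}^n\times G$. Strings are added modulo 2. To {\it split} a string among a set of participants is to give them strings that are uniformly random subject to having that sum, using fresh randomness. The strings held by any proper subset of them are uniform and independent of everything chosen earlier.

\subsection*{The long secret}
The structure $V_6\setminus\{AD\}$ has an ideal scheme over $\mathbb F_{32}$. Indeed, choose distinct $\alpha_A,\alpha_B,\alpha_C,\alpha_D\in\mathbb F_{32}$, and assign to each element $p$ of a pair $X$ a vector $(1,\alpha_X,\alpha_X^2,c_p)$. We require that the two values of $c_p$ in each pair differ, and that the 16 sets with one element from each pair be independent. This excludes 20 hyperplanes of $\mathbb F_{32}^8$, so it can be done. The dependent sets with at most four elements are then exactly the six unions of two pairs. Evaluating a random linear functional on the eight vectors gives the scheme.

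Share $S_0$ with $n/5$ independent copies of this scheme. Also split $S_0$ among $AD$, and call these four strings {\it pieces}. Together these form a perfect scheme $\Sigma_0$ for $V_6$. It gives $2n$ bits to each member of $AD$ and $n$ bits to each other participant.

We form a {\it key} of length $L$ with a nonempty set of {\it owners} $O\subseteq AD$ as follows. For each $p\in O$ reserve a previously unused block of $L$ of the $n$ coordinates, and restrict the piece of $p$ to that block. The key is the sum of these $|O|$ strings. The owners together can compute it.

\begin{la}\label{keys}
Let $Y\subseteq P$ contain at most two members of $AD$. Given $S_0$ and the shares of $Y$ in $\Sigma_0$, the keys that have an owner outside $Y$ are independent and uniform.
\end{la}
\begin{proof}
Given $S_0$, the pieces on different blocks are independent of each other and of the ideal scheme. For each key in question choose an owner $p\notin Y$. On the block reserved for $p$ the set $Y\cup\{p\}$ holds at most three pieces, so the piece of $p$ is uniform given those of $Y$. It is a summand of this key and of no other.
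\end{proof}

We use the following keys:
\begin{itemize}
\item a function $R_A:G\to G$ and a string $\pi_A\in G$, owned by $A$,
\item a function $R_D:G\to G$ and a string $\pi_D\in G$, owned by $D$, and
\item for each mixed set $X$, a string $\kappa_X\in G$, owned by $X\cap AD$.
\end{itemize}
They occupy at most $4k2^k+4k+60k\leq n$ coordinates.

\subsection*{The short secret}
The dealer hands out new shares in four steps.

\smallskip
{\it Step 1.} For every function $\Delta:G\to G$, fix in advance an injection $\Phi_\Delta:G\to G\times\{0,1\}^m$ such that the first component of $\Phi_\Delta(v)$ is $\Delta(v)$ whenever $\Delta$ takes that value at most $2^m$ times. To obtain one, assign these $v$ first and send the others to unused values.

Now let $\Delta=R_A+R_D$, and split $\Phi_\Delta(x)$ among $AD$. Let $z_A\in G$ be the sum of the first components of the two strings given to $A$, and define $z_D$ similarly. Put
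$$F_A(v)=R_A(v)+z_A,\qquad F_D(v)=R_D(v)+z_D,\qquad \tau=F_A(x).$$
Thus $A$ knows the function $F_A$, and $D$ knows $F_D$.

\smallskip
{\it Step 2.} Put $\Lambda(v)=\Delta(v)+\Delta(x)$ for $v\neq x$, and let $\Lambda(x)$ be a fresh uniform element of $G$. Call the deal {\it regular} if $\Lambda$ has fewer than $2^m$ zeros. In that case let $T$ be the table of unordered sets
$$T(v)=\{F_A(v),\,F_A(v)+\Lambda(v)\},\qquad v\in G .$$
Otherwise let $T$ be a blank symbol. Using a fixed encoding of $T$ by $2k2^k+1$ bits, split $(T,\pi_A)$ among $B$.

\smallskip
{\it Step 3.} If the deal is regular, let $\ell\geq0$ be least such that no $v\neq x$ with $\tau\in T(v)$ agrees with $x$ in the first $\ell$ bits. Otherwise let $\ell=k$. Give $t$ the values $\tau$ and $\ell$, and the first $\ell$ bits of each of $x+\pi_A$ and $x+\pi_D$.

\smallskip
{\it Step 4.} For each mixed set $X$, split among $X\cap B$ the string $x+\kappa_X$ if $t\notin X$, and the string $x+\kappa_X+\tau$ if $t\in X$.

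\smallskip
The point of the construction is that $T$ bears the same relation to $F_D$ as it does to $F_A$.

\begin{la}\label{symmetric}
If the deal is regular, then $F_D(x)=\tau$, and for all $v\in G$
$$T(v)=\{F_D(v),\,F_D(v)+\Lambda(v)\}.$$
\end{la}
\begin{proof}
Each $v\neq x$ with $\Delta(v)=\Delta(x)$ is a zero of $\Lambda$, so $\Delta$ takes the value $\Delta(x)$ at most $2^m$ times. Hence $z_A+z_D=\Delta(x)$, and $F_A(v)+F_D(v)=\Delta(v)+\Delta(x)$. This is $0$ for $v=x$ and $\Lambda(v)$ otherwise. In either case the two descriptions of $T(v)$ agree.
\end{proof}

\begin{la}\label{correct}
Every qualified set determines $S$.
\end{la}
\begin{proof}
It recovers $S_0$ from $\Sigma_0$, so we need only recover $x$. The set $AD$ knows $\Delta$ and $\Phi_\Delta(x)$, and hence $x$. A mixed set $X$ knows $\kappa_X$, and knows $\tau$ if it contains $t$, so it gets $x$ from step 4.

Each of $tA$, $tB$, and $tD$ knows $\tau$ and the first $\ell$ bits of $x$. If $\ell=k$ we are done. Otherwise the deal is regular, and $x$ is the only $v$ beginning with these bits for which $\tau\in T(v)$. This settles $tB$. We have $F_A(v),F_D(v)\in T(v)$ and $F_A(x)=F_D(x)=\tau$ by lemma \ref{symmetric}. So $x$ is also the only $v$ beginning with these bits for which $F_A(v)=\tau$, and the only one for which $F_D(v)=\tau$. This settles $tA$ and $tD$.
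\end{proof}

\begin{la}\label{private}
Every unqualified set is independent of $S$.
\end{la}
\begin{proof}
Let $Y$ be maximal unqualified, and let $U$ denote its shares in $\Sigma_0$. Then $U$ is independent of $(S_0,x)$. We condition on the values of $S_0$, $x$, and $U$ throughout. It is enough to show that the distribution of the new shares of $Y$ depends only on $U$. Since $x$ is independent of $\Sigma_0$, lemma \ref{keys} applies under this conditioning in cases 2, 3, and 4.

\smallskip
{\it Case 1:} $Y$ consists of three members of $AD$. Its new shares are three of the four strings from step 1, and these are uniform.

\smallskip
{\it Case 2:} $Y=AB$ or $Y=BD$. Every $\kappa_X$ has an owner outside $Y$, so the shares from step 4 are uniform and independent of the other new shares.

If $Y=AB$, then $U$ determines $R_A$ and $\pi_A$, while $R_D$ is uniform. Hence $\Delta$ and $\Lambda$ are uniform functions. The two strings given to $A$ in step 1 are uniform and independent of $\Lambda$. The table $T$, including whether it is blank, is computed from these strings, $\Lambda$, and $R_A$ by a rule that does not involve the secret. The shares from step 2 are a fresh splitting of $(T,\pi_A)$.

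If $Y=BD$, then $U$ determines $R_D$, while $R_A$ and $\pi_A$ are independent and uniform. So $\Lambda$, $\pi_A$, and the two strings given to $D$ in step 1 are independent and uniform. By lemma \ref{symmetric} the same rule computes $T$ from these strings, $\Lambda$, and $R_D$.

\smallskip
In the remaining cases $Y$ contains at most one member of each of $A$, $B$, and $D$. Any three strings from step 1 are uniform given the keys. So the strings that $Y$ receives in step 1, together with $z_A$, are uniform and independent of all the keys and of $\Lambda$. The share of $Y$ from step 2, if there is one, is uniform and independent of all these.

\smallskip
{\it Case 3:} $Y=\{a,b,d\}$. Consider the share of $b$ for a mixed set $X$ containing $b$. If $X\cap AD\not\subseteq Y$, it is masked by $\kappa_X$. If $X=\{a,d\}\cup B$, it is one half of a splitting. The only other possibility is $X=Y\cup\{t\}$, where the share $x+\kappa_X+R_A(x)+z_A$ is masked by $z_A$. These masks are independent, so the new shares of $Y$ are jointly uniform.

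\smallskip
{\it Case 4:} $Y=\{t,p,q\}$. If $Y$ receives anything in step 4, then it misses $A$ or $D$, so every $\kappa_X$ has an owner outside $Y$. Thus the new shares of $p$ and $q$ are uniform and independent of that of $t$. The keys $R_A,R_D,\pi_A,\pi_D$ are independent and uniform, and therefore so are $F_A,\Lambda,\pi_A,\pi_D$. The pair $(\tau,\ell)$ is computed from the translated functions $v\mapsto F_A(x+v)$ and $v\mapsto\Lambda(x+v)$ by a rule that does not involve the secret, and these functions are independent and uniform for every $x$. Given $(\tau,\ell)$, the remaining $2\ell$ bits from step 3 are uniform.
\end{proof}

\begin{thm}\label{upper}
Let $k\geq6$ be an integer, and let $n\geq5k2^k$ be a multiple of 5. There is a perfect scheme for $V_6$ with
$$h(t)\leq1+\frac{11}{n+k},\qquad h(p)\leq2-\frac{k-\lceil2\log k\rceil}{n+k}\quad\text{for all }p\neq t.$$
\end{thm}
\begin{proof}
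The scheme above is perfect by lemmas \ref{correct} and \ref{private}, and $H(S)=n+k$. Each member of $AD$ receives $2n+k+m$ bits. Each member of $B$ receives at most $n+2k2^k+1+21k\leq2n$ bits. This gives the bound for $p\neq t$.

It remains to estimate $\ell$. The functions $F_A$ and $\Lambda$ are independent and uniform. The expected number of zeros of $\Lambda$ is 1, so the deal fails to be regular with probability at most $2^{-m}\leq k^{-2}$. For $v\neq x$, each of $F_A(v)$ and $F_A(v)+\Lambda(v)$ equals $\tau$ with probability $2^{-k}$. Fewer than $2^{k-j}$ such $v$ agree with $x$ in the first $j$ bits. Therefore
$$\mathbb E\,\ell=\sum_{j=0}^{k-1}\Pr(\ell>j)\leq\sum_{j=0}^{k-1}\bigl(k^{-2}+\min\{1,2^{1-j}\}\bigr)\leq3+\frac1k .$$
Writing $\ell$ in unary, followed by the two strings of length $\ell$, is a prefix-free encoding of length $3\ell+1$. Hence $H(t)\leq n+k+3\,\mathbb E\,\ell+1\leq n+k+11$.
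\end{proof}

\section{Conclusion}

\begin{thm}\label{tradeoff}
For $V_6$ we have $f(0)=2$, and \eqref{main} holds for all sufficiently small $\eps>0$.
\end{thm}
\begin{proof}
The inequalities of theorem \ref{lower} are linear in $\eps$ and $y$, so they pass to the closure $\mathcal R$. Together with $\Sigma_0$ they give $f(0)=2$. For $\eps>0$ take $N=\lceil\log_{6/5}(1+1/\eps)\rceil$. Then $2-f(\eps)\leq(4N+1)\eps$, and the lower bound in \eqref{main} follows because $4/\log(6/5)<16$.

For the upper bound, let $n$ be the least multiple of 5 with $n\geq11/\eps$, and let $k$ be greatest with $5k2^k\leq n$. As $\eps\to0$ we have $k\sim\log(1/\eps)$ and $n+k\sim11/\eps$. Theorem \ref{upper} gives $2-f(\eps)\geq(1/11-o(1))\,\eps\log(1/\eps)$.
\end{proof}

By \eqref{linear}, the saving $2-f(\eps)$ exceeds that of every linear scheme by a factor tending to infinity. We can also say how far bounds of the form \eqref{old} can be improved. Let $c(w)$ be the best constant for which $f(\eps)\geq c(w)-w\eps$ holds for all $\eps\geq0$. Then $c(w)=2-2^{-\Theta(w)}$ as $w\to\infty$. For one direction take $N=\lfloor w/4\rfloor$ in theorem \ref{lower}, and for the other take $\eps=2^{-24w}$ in \eqref{main}.

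\begin{cor}
The region of share sizes of $V_6$ is not semialgebraic. In particular it is not a polyhedron.
\end{cor}
\begin{proof}
Otherwise $2-f$ would be a semialgebraic function, by the Tarski-Seidenberg theorem. A semialgebraic function that is positive for small $\eps>0$ is asymptotic to $c\,\eps^r$ for some $c>0$ and rational $r$ \cite{BCR}. No power of $\eps$ is within constant factors of $\eps\log(1/\eps)$.
\end{proof}

A finite system of linear or polynomial constraints on the entropies of the secret, the shares, and finitely many auxiliary variables defines a semialgebraic set of share sizes. So every valid system of this kind misses some valid bound for $V_6$.

This does not rule out that finitely many inequalities determine the information rate of $V_6$, which is a single point on the boundary of $\mathcal R$. We also leave open the correct constant in \eqref{main}, and whether $V_1$ obeys the same law.

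\end{document}
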